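# Minimax Rates for Distributionally Robust Offline Reinforcement Learning: Nominal Coverage and Non-Rectangular Robust Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust offline reinforcement learning with a general model class. The double pessimism theorem of Blanchet, Lu, Zhang and Zhong requires an $\mathcal S\times\mathcal A$-rectangular robust set and data that cover every perturbed environment. We remove both requirements. For any divergence satisfying the data processing inequality, and any coupling of the divergence budgets across states, actions and steps, double pessimism has suboptimality $O(B\,\omega(Cd/n))$. Here $B$ is the range of the return, $d$ is the log-size of the model class, $n$ is the number of trajectories, and $\omega$ is an explicit modulus. The coefficient $C$ measures coverage in the *nominal* environment only. A lower bound matches this rate up to a universal constant, for every divergence, radius and horizon.

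For Kullback–Leibler (KL) balls of radius $\rho$ and horizon $H$, we find $\omega(\varepsilon)\asymp\min\{1,\sqrt\varepsilon+H\rho/\log(1/\varepsilon)\}$. The logarithmic rate persists under full coverage. Under robust coverage, we extend the earlier total variation bound to $\mathcal S$-rectangular and non-rectangular sets. We also halve the exponent in the earlier KL bound and show that the new exponent is optimal. These results settle two questions left open in that work.

## 1 Introduction

Offline reinforcement learning (RL) learns a policy from a fixed dataset. In the distributionally robust version, the data come from a nominal environment, and the policy is judged by its worst performance over a set of perturbed environments.

Blanchet, Lu, Zhang and Zhong (2023), cited below as BLZZ, developed a general theory for this problem with function approximation. Their algorithm is pessimistic twice: over a confidence region for the nominal model, and over the robust set of each model in that region. Their main theorem rests on two assumptions. The robust set must be $\mathcal S\times\mathcal A$-rectangular, and the data must cover the optimal robust policy in *every* perturbed environment.

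The second assumption is restrictive. For total variation (TV) and KL balls, the coverage coefficient is infinite as soon as the first transition is nonatomic (Proposition 2.2). The resulting guarantees are therefore empty for such continuous-state models.

For KL balls, BLZZ also assume a lower bound $\underline\lambda$ on a dual variable and pay a factor $e^{H/\underline\lambda}$. They ask whether this factor can be avoided without a dependence on the smallest transition probability (their Section 4.2). They also ask how to handle $\mathcal S$-rectangular sets under partial coverage (their Section 6.2). This leads to two questions.

> **Q1:** *What can be learned if the data cover the optimal robust policy only in the nominal environment?*
>
> **Q2:** *Under robust coverage, are rectangularity and the exponential factor necessary?*

### 1.1 Our Contributions

- **The minimax rate under nominal coverage.** Theorem 3.4(i) bounds the suboptimality of double pessimism without rectangularity, robust coverage or any condition on dual variables. Theorem 5.1 gives a matching lower bound for every divergence.

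- **Stronger guarantees under robust coverage.** Theorem 3.4(ii) gives $n^{-1/2}$ rates for $\mathcal S$-rectangular and non-rectangular TV and $\chi^2$ sets. Under the KL assumptions of BLZZ, it replaces $e^{H/\underline\lambda}/\rho$ by $e^{(H-1)/(2\underline\lambda)}$.

- **Limits of robust coverage.** Theorem 5.2 shows that this exponent is optimal. Without the dual assumption, the KL rate is of order $H^2\rho/\log n$ for large $n$, even under full coverage.

The main tool is a stability theorem (Theorem 3.3). It transports each perturbation of one model to a perturbation of another model without increasing any local divergence. Its proof uses neither a Bellman equation nor duality.

### 1.2 Related Works

Table 1 compares our bounds with those of BLZZ in their setting.

| Robust set | BLZZ (rectangular) | This work, robust coverage | This work, nominal coverage |
|---|---|---|---|
| TV | $H^2\sqrt{C_2\iota/n}$ | the same, and $\sqrt{H^3(1+\rho H)C_\infty\iota/n}$ | $H\sqrt\varepsilon+H^2\rho$ |
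| $\chi^2$ | not treated | $\sqrt{H^3(1+\rho H)C_\infty\iota/n}$ | $H\sqrt{(1+\rho)^{H-1}\varepsilon}$ |
| KL, dual bound | $\rho^{-1}e^{H/\underline\lambda}H^2\sqrt{C_2\iota/n}$ | $e^{(H-1)/(2\underline\lambda)}H^2\sqrt{C_2\iota/n}$ | as in the next row |
| KL, no dual bound | none | $H^2\rho/\log n$ for large $n$ | $H\sqrt\varepsilon+H^2\rho/\log(1/\varepsilon)$ |

*Table 1. Suboptimality up to constants, for per-step rewards in $[0,1]$. Here $\iota$ is the per-step log-size of the model class, including the confidence term, and $\varepsilon=C_{\rm nom}H\iota/n\le1/2$. The coverage coefficients are defined in Section 2.2. Among our bounds, only the one involving $\underline\lambda$ assumes rectangularity.*

**Robust RL under robust or full coverage.** Sharper bounds are known for tabular models (Shi and Chi, 2024; Shi et al., 2023) and linear models (Liu and Xu, 2024). The recent KL bounds of Y. Wang et al. (2026) use a generative model and depend on the smallest positive transition probability. The $\mathcal S$-rectangular results of Yang et al. (2022) and Z. Li et al. (2025) use a generative model or uniformly lower bounded data.

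**Nominal coverage.** The closest result is that of Huang et al. (2024), who measure coverage under the nominal model. For stepwise robust sets, their bounds contain the largest likelihood ratio between perturbed and nominal trajectories. This ratio is infinite in the nonatomic case of Proposition 2.2. For KL sets they also assume a dual lower bound.

**Dependence on the divergence.** For a single worst-case expectation, the rate is known to depend on the growth of the divergence (Duchi and Namkoong, 2021; Y. Li, 2026). In particular, slow rates for KL are a known one-step phenomenon. Chávez and Li (2026) treat a single divergence ball around the trajectory law, with a generative model. We treat budgets imposed on individual transitions, with offline data. Our TV and $\chi^2$ examples use the same mechanisms as the online lower bounds of Lu et al. (2024) and Du et al. (2023), respectively.

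**Techniques.** Double pessimism is due to BLZZ and extends the approach of Uehara and Sun (2022). Our likelihood analysis follows Zhang (2006) and Q. Liu et al. (2022). Z. Wang et al. (2025) used Hellinger bounds to sharpen horizon dependence in non-robust RL. Lemmas A.2 and A.3 are variants of classical estimates based on Lenglart's inequality and Hellinger processes (Jacod and Shiryaev, 2003; see also Foster et al., 2024). Describing a minimax rate by a modulus of continuity goes back to Donoho and Liu (1991).

### 1.3 Notations

We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The letter $c$ and the symbols $\lesssim,\asymp$ involve only universal constants. Lowercase letters denote densities with respect to a common dominating measure, which we omit from integrals. We set
$$\mathrm{TV}(P,Q)=\tfrac12\int|p-q|,\qquad \eta(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$
The KL and $\chi^2$ divergences are infinite in the absence of absolute continuity. The KL divergence between Bernoulli laws is $\mathrm{kl}(q\|p)$.

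## 2 Preliminaries on Robust Markov Decision Processes

### 2.1 A Framework with Budgeted Robust Sets

The horizon is $H\ge2$ and the action space $\mathcal A$ is finite. The state space is standard Borel and may depend on the step. The initial distribution is known and is not perturbed.

A *model* is a sequence $P=(P_h)_{h=1}^H$ of transition kernels. Together with a Markov policy $\pi$, it defines a law $\mathbb P^\pi_P$ of the trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. The *return* $R$ is a known function of the trajectory with values in $[0,B]$.

A *divergence* $D$ assigns a value in $[0,\infty]$ to each pair of laws on a common standard Borel space. We require $D(P\|P)=0$ and $D(QK\|PK)\le D(Q\|P)$ for every Markov kernel $K$. All $f$-divergences and Rényi divergences qualify.

**Assumption 2.1 (Budgeted robust set).** There are a divergence $D$ and a nonempty family $\mathfrak B$ of functions $b(h,s,a)\in[0,\rho]$ with the following property. The robust set $\Phi(P)$ consists of all models $Q$ such that $Q_H=P_H$ and, for some $b\in\mathfrak B$,
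$$D\big(Q_h(\cdot|s,a)\,\|\,P_h(\cdot|s,a)\big)\le b(h,s,a)\qquad\text{for all }h<H,\ s,\ a.$$

The choice $\mathfrak B=\{\rho\}$ gives $\mathcal S\times\mathcal A$-rectangular balls, which we call *rectangular*. The constraints $\sum_ab(h,s,a)\le\rho$ give $\mathcal S$-rectangular sets (Wiesemann et al., 2013). A total budget $\sum_{h,s,a}b(h,s,a)\le\rho$ gives a non-rectangular set.

The robust value of a policy is
$$V^\pi_{P,\Phi}=\inf_{Q\in\Phi(P)}\mathbb E^\pi_Q[R].$$

BLZZ work in the *additive setting*: $s_1$ is fixed, $R=\sum_{h\le H}R_h(s_h,a_h)$ with $R_h\in[0,1]$, and $B=H$. There $P_H$ does not affect the return, so the constraint $Q_H=P_H$ is no restriction. In general, $P_H$ describes the noise in a terminal payoff.

### 2.2 Robust Offline RL and Coverage

The nominal model $P^\star$ lies in a known class $\mathcal M=\mathcal P_1\times\dots\times\mathcal P_H$. The learner observes $n$ independent trajectories from $P^\star$ under a behavior policy. Let $\pi^\star$ maximize $V^\pi_{P^\star,\Phi}$, and put
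$$\mathrm{SubOpt}(\pi)=V^{\pi^\star}_{P^\star,\Phi}-V^{\pi}_{P^\star,\Phi}.$$

Let $\mu_h$ be the law of $(s_h,a_h)$ in the data. Let $w^Q_h$ be the density, with respect to $\mu_h$, of the law of $(s_h,a_h)$ under $\mathbb P_Q^{\pi^\star}$. We set $w_h^Q=\infty$ on a $\mu_h$-null set carrying the singular part, if there is one. Define
$$C_{\rm nom}=\max_h\|w_h^{P^\star}\|_\infty,\qquad C_2=\sup_{Q\in\Phi(P^\star)}\max_h\mathbb E_{\mu_h}\big[(w^Q_h)^2\big],\qquad C_\infty=\sup_{Q\in\Phi(P^\star)}\max_h\|w_h^Q\|_\infty .$$
Each coefficient is infinite if a singular part occurs in its definition. The first is the usual single-policy coefficient of non-robust offline RL. The second is the robust partial coverage coefficient of BLZZ. Both are at most $C_\infty$.

**Proposition 2.2 (Failure of robust coverage).** Consider rectangular TV or KL balls with $\rho>0$ and a fixed $s_1$. Suppose that $P_1^\star(\cdot|s_1,a)$ gives equal mass to the cells of a partition into $m\ge3$ sets. Then
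$$C_2\ge m\,\pi_1^\star(a|s_1)^2\,(1\wedge\rho/\log m)^2 .$$
In particular, $C_2=\infty$ for every behavior policy if $P_1^\star(\cdot|s_1,a)$ is nonatomic for some action that $\pi^\star$ plays.

The proof is in Appendix C.

## 3 Algorithm and Unified Theory

### 3.1 Algorithm Framework

We use the policy optimization step of BLZZ with a likelihood confidence region.

**Model estimation step.** Let $T$ be the set of steps at which $\mathcal P_h$ is not a singleton, and assume $T\neq\emptyset$. For $h\in T$, the kernels in $\mathcal P_h$ have densities with respect to a fixed measure.

Put $N_h=|\mathcal P_h|$ if this class is finite. Otherwise, let $N_h$ be $e$ times its $1/n$-bracketing number in the norm $\sup_{s,a}\int|f(s'|s,a)|$. Set
$$d=\sum_{h\in T}\log N_h,\qquad \beta=d+|T|\log(2/\delta),\qquad \ell(P)=\sum_{\tau=1}^n\sum_{h\in T}\log p_h(s^\tau_{h+1}|s_h^\tau,a_h^\tau).$$
The confidence region is
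$$\widehat{\mathcal P}=\Big\{P\in\mathcal M:\ \ell(P)\ge\sup_{P'\in\mathcal M}\ell(P')-\beta\Big\}.$$
For finite classes, $d=\log|\mathcal M|$ and $\beta\le d\log_2(4/\delta)$.

**Doubly pessimistic policy optimization step.** Output
$$\widehat\pi\in\arg\max_\pi\ \inf_{P\in\widehat{\mathcal P}}V^\pi_{P,\Phi}.$$
If the maximum is not attained, the optimization tolerance is added to the bounds below. The algorithm does not need to know any coverage coefficient.

### 3.2 Unified Theoretical Analysis

For two models $P,P'$, write
$$\eta_h(s,a)=\eta\big(P_h(\cdot|s,a),P'_h(\cdot|s,a)\big),\qquad \Lambda=\sum_{h=1}^H\eta_h(s_h,a_h).$$

**Lemma 3.1 (Model estimation).** With probability at least $1-\delta$, the region $\widehat{\mathcal P}$ contains $P^\star$, and every $P\in\widehat{\mathcal P}$ satisfies $\sum_h\mathbb E_{\mu_h}[\eta_h]\le4\beta/n$ with $P'=P^\star$.

The proof is in Appendix E. We next measure how much the adversary can amplify a small nominal error.

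**Definition 3.2 (Robust modulus).** Let $\mathbf P,\mathbf Q$ be laws of a sequence $(o_1,\dots,o_H)$ in arbitrary standard Borel spaces. Call the pair *admissible* if $o_1$ has the same law under both, and their kernels for $o_{h+1}$ satisfy
$$D\big(\mathbf Q(\cdot|o_{1:h})\,\|\,\mathbf P(\cdot|o_{1:h})\big)\le\rho\qquad\text{for all }h<H\text{ and all }o_{1:h}.$$
For $\varepsilon>0$, define
$$\omega(\varepsilon)=\sup\big\{\mathbb E_{\mathbf Q}[\Delta]:\ (\mathbf P,\mathbf Q)\text{ admissible},\ \Delta=\Delta(o_{1:H})\in[0,1],\ \mathbb E_{\mathbf P}[\Delta^2]\le\varepsilon\big\}.$$

The modulus depends only on $(D,\rho,H)$ and is nondecreasing. Taking $\Delta$ constant, and rescaling $\Delta$, give respectively
$$\omega(\varepsilon)\ge1\wedge\sqrt\varepsilon,\qquad \omega(t\varepsilon)\le\sqrt t\,\omega(\varepsilon)\quad(t\ge1).\tag{1}$$

**Theorem 3.3 (Stability of robust values).** Let Assumption 2.1 hold. Let $P,P'$ be models and let $\pi$ be a policy with $\mathbb E^\pi_{P'}[1\wedge\Lambda]\le\varepsilon$. Then the sets $\{\mathbb P_Q^\pi:Q\in\Phi(P)\}$ and $\{\mathbb P_Q^\pi:Q\in\Phi(P')\}$ are within Hausdorff distance $c\,\omega(\varepsilon)$ in TV. Consequently,
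$$|V^\pi_{P,\Phi}-V^\pi_{P',\Phi}|\le cB\,\omega(\varepsilon).$$

The proof is in Appendix A. The hypothesis involves no perturbed model, which is what allows us to use nominal coverage. Our main result follows.

**Theorem 3.4 (Suboptimality of double pessimism).** Under Assumption 2.1, both of the following hold with probability at least $1-\delta$.

**(i) Nominal coverage.** With no further assumption,
$$\mathrm{SubOpt}(\widehat\pi)\le cB\,\omega(\varepsilon_n),\qquad \varepsilon_n=\inf_{C\ge1}\Big\{\frac{C\beta}{n}+\mathbb P^{\pi^\star}_{P^\star}\Big(\max_hw_h^{P^\star}(s_h,a_h)>C\Big)\Big\}.$$
In particular, $\mathrm{SubOpt}(\widehat\pi)\le cB\,\omega(C_{\rm nom}\beta/n)$.

**(ii) Robust coverage.** Suppose that one of the following holds.

- $D=\mathrm{TV}$ and $\bar\rho=1\wedge\rho$.
- For every $P\in\mathcal M$, the infimum defining $V^{\pi^\star}_{P,\Phi}$ is unchanged when $Q$ must also satisfy $\chi^2(Q_h(\cdot|s,a)\|P_h(\cdot|s,a))\le\bar\rho$ for all $h,s,a$.

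Then
$$\mathrm{SubOpt}(\widehat\pi)\le cB\sqrt{\min\big\{(1+\bar\rho)HC_2,\ (1+\bar\rho H)C_\infty\big\}\,\frac\beta n}.$$

The proof is in Appendix B.

## 4 Examples of Robust Sets

**Proposition 4.1 (Values of the modulus).** For $0<\varepsilon\le1/2$,
$$\omega_{\rm TV}(\varepsilon)\asymp1\wedge(\sqrt\varepsilon+H\rho),\qquad \omega_{\chi^2}(\varepsilon)=1\wedge\sqrt{(1+\rho)^{H-1}\varepsilon},$$
$$\omega_{\rm KL}(\varepsilon)\asymp1\wedge\Big(\sqrt\varepsilon+\frac{H\rho}{\log(1/\varepsilon)}\Big).$$

The proof is in Appendix C.

For KL and $\chi^2$ sets, the algorithm is therefore consistent whenever $\beta/n\to0$ and the nominal visitation laws of $\pi^\star$ are absolutely continuous with respect to the data. This includes nonatomic models.

If $C_2<\infty$, Markov's inequality bounds the probability in $\varepsilon_n$ by $HC_2/C$. Hence $\varepsilon_n\le2\sqrt{HC_2\beta/n}$ for $n\ge\beta$. For a fixed finite class and $\rho>0$, the coverage assumption of BLZZ thus gives a KL rate of $O(BH\rho/\log n)$ for large $n$, with no dual assumption.

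To recover an $n^{-1/2}$ rate for KL, consider rectangular balls in the additive setting. For $P\in\mathcal M$, let $V_{h+1}$ be the robust value-to-go of $\pi^\star$ under $P$. Call the problem *$\underline\lambda$-regular* if, for all $P\in\mathcal M$ and all $(h,s,a)$, the function
$$\lambda\mapsto-\lambda\log\mathbb E_{P_h(\cdot|s,a)}\big[e^{-V_{h+1}/\lambda}\big]-\lambda\rho\tag{2}$$
has a maximizer $\lambda^\star\ge\underline\lambda>0$, unless $V_{h+1}$ is $P_h(\cdot|s,a)$-almost surely constant. The dual assumption of BLZZ implies this condition. The exception is needed because the maximizer is $0$ for a constant function.

**Corollary 4.2 (Rates under robust coverage).** In the additive setting, put $\iota=\max_{h\in T}\log(2N_h/\delta)$. With probability at least $1-\delta$, the following hold.

- For any budgeted TV set with $\rho\le1$, and any budgeted $\chi^2$ set,
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\min\Big\{H^2\sqrt{(1+\rho)C_2\iota/n},\ \sqrt{H^3(1+\rho H)C_\infty\iota/n}\Big\}.$$
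For TV sets with $\rho>1$, replace $\rho$ by $1$.

- For $\underline\lambda$-regular KL balls,
$$\mathrm{SubOpt}(\widehat\pi)\lesssim e^{(H-1)/(2\underline\lambda)}H^2\sqrt{C_2\iota/n}.$$

The proof is in Appendix C. The first item answers the $\mathcal S$-rectangular question for TV sets, with the coefficient and rate that BLZZ obtain for rectangular sets. For $\mathcal S$-rectangular KL sets, Theorem 3.4(i) applies.

## 5 Minimax Lower Bounds

A *problem* consists of a model class, a return, a robust set mapping and a behavior policy. We say that it *forces loss $x$* if every algorithm has $\mathrm{SubOpt}\ge x$ with probability at least $1/4$ for some $P^\star\in\mathcal M$. All problems below are rectangular, and the stated coverage bounds hold for every model used in the proofs.

**Theorem 5.1 (Nominal coverage).** For every $D,\rho,H,B$, every $C\ge2$ and all integers $m,n\ge1$, some problem with $|\mathcal M|=2^m$ and $C_{\rm nom}\le C$ forces loss $B\,\omega(Cm/n)/120$.

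Combine this with Theorem 3.4(i) at $\delta=1/8$. Over problems with $\log|\mathcal M|\le d$ and $C_{\rm nom}\le C$, where $d\ge\log 2$ and $C\ge2$, the minimax suboptimality at confidence $7/8$ is
$$\Theta\big(B\,\omega(Cd/n)\big).$$
The implied constants do not depend on the divergence, the radius or the horizon.

**Theorem 5.2 (Robust coverage).** Let $\rho>0$.

**(a)** For KL balls in the additive setting, there is a problem with three states, three actions, at most two kernels per step and $C_\infty\le12$ that forces loss
$$\frac H{48}\Big(1\wedge\frac{H\rho}{\log(2nH)}\Big).$$

**(b)** If $n\ge e^{2\rho}$ and $\underline\lambda=(H-1)/\log(4n)$, there is a $\underline\lambda$-regular problem of the same kind that forces loss
$$\frac{\rho\underline\lambda}{8}\cdot\frac{e^{(H-1)/(2\underline\lambda)}}{\sqrt n}.$$

**(c)** For $\chi^2$ balls, let $\rho\le1$, $C\ge2$, $k=H-1$ and $n\ge Ckm$. Some problem with $|\mathcal M|=2^{km}$ and $C_\infty\le2C$ forces loss
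$$\frac B{48}\Big(1\wedge\sqrt{\rho k\cdot Ckm/n}\Big).$$

Both theorems are proved in Appendix D.

Part (a) answers the KL question of BLZZ negatively. No polynomial rate in $n$ can depend only on $H$, $\rho$, the size of the class and the coverage. Part (b) shows that the constant $1/2$ in the exponent of Corollary 4.2 cannot be lowered. Part (c) shows that the term $\bar\rho H$ in Theorem 3.4(ii) is necessary.

Robust coverage thus plays three different roles. For TV, it gives consistency, which nominal coverage cannot. For $\chi^2$, it reduces an exponential dependence on the horizon to a polynomial one. For KL, it does not change the leading order in $n$.

## 6 Discussions

### 6.1 Robust Markov Games

Because Theorem 3.3 is two-sided, it also applies to the multi-agent algorithm of BLZZ. Let each player $i$ have a return in $[0,B]$. The algorithm minimizes, over product policies $\pi$,
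$$\max_i\Big\{\sup_{P\in\widehat{\mathcal P}}\sup_{\tilde\pi^i}V^{(\tilde\pi^i,\pi^{-i}),i}_{P,\Phi}-\inf_{P\in\widehat{\mathcal P}}V^{\pi,i}_{P,\Phi}\Big\}.$$
The robust Nash gap is the same expression with $\widehat{\mathcal P}$ replaced by $\{P^\star\}$.

Suppose that a robust Nash equilibrium exists, and that all unilateral deviations from it have *nominal* density ratios at most $C$. On the event of Lemma 3.1, the objective dominates the gap. At the equilibrium, Theorem 3.3 bounds the objective by $2cB\,\omega(4C\beta/n)$. The output therefore has gap $O(B\,\omega(C\beta/n))$.

### 6.2 Scope of the Results

The guarantees are statistical, and we give no efficient method for computing $\widehat\pi$. Assumption 2.1 does not cover Wasserstein, factored or $d$-rectangular sets.

Theorem 5.1 concerns general bounded returns and uses a terminal payoff. In the additive setting, our lower bounds are Theorem 5.2(a) and (b).

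For tabular models, $d$ is of order $H|\mathcal S|^2|\mathcal A|$ up to logarithms, so our bounds do not replace the specialized tabular ones. We also do not claim optimal horizon dependence for TV balls under robust coverage.

## Appendix A. Proof of the Stability Theorem (Theorem 3.3)

The policy is fixed and omitted from the notation. Let $\mathcal F_h=\sigma(s_1,a_1,\dots,s_h,a_h)$ and $\Lambda_h=\sum_{i\le h}\eta_i(s_i,a_i)$. Kernels at step $h$ are evaluated at $(s_h,a_h)$.

### A.1 Transport of a Single Transition

**Lemma A.1.** Let $P,P',Q$ be laws on one space. Put $\eta=\eta(P,P')$ and, with $0/0=0$,
$$\gamma=\frac{p'-p}{\max\{p,p'\}},\qquad \alpha=\gamma\,\frac{p\wedge q}{q},\qquad \kappa=\int_{p>0}|\gamma|\,|q-p| .$$
Then $|\alpha|\le|\gamma|\le1$ and $\int\alpha^2q\le\int\gamma^2p\le8\eta$. Moreover:

1. There is a law $Q'$ with $D(Q'\|P')\le D(Q\|P)$ and $q'-q=\alpha q+r$, where $\int|r|\le8\eta+3\kappa$.
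2. There is a law $Q'$ with $\mathrm{TV}(Q',P')\le\mathrm{TV}(Q,P)$ and $q'-q=\alpha q+r$, where $\int|r|\le16\eta+\sqrt{8\eta\,\mathrm{TV}(Q,P)}$.

In both cases, $Q'=P'$ if $Q=P$.

*Proof.* Since $(\sqrt p+\sqrt{p'})^2\le4\max\{p,p'\}$, we have $\int\gamma^2\max\{p,p'\}\le8\eta$. Also $\alpha^2q\le\gamma^2(p\wedge q)$. This proves the first claims. Checking the cases $p'\le p$ and $p'>p$ gives
$$p'-p=\gamma p+\gamma_+^2p'.\tag{3}$$

*Part 1.* If $P=P'$, take $Q'=Q$. Otherwise put $u=(-\gamma)_+$, and let $\nu$ be the probability density proportional to $(p'-p)_+$. Let $K$ keep a point $x$ with probability $1-u(x)$ and otherwise resample it from $\nu$.

Since $up=(p-p')_+$, we have $PK=P'$. Set $Q'=QK$. Data processing gives the divergence bound, and
$$q'-q=(p'-p)-u(q-p)+\nu\int u(q-p).$$
The function $u$ vanishes on $\{p=0\}$, so the last two terms have total $L^1$ norm at most $2\kappa$. By (3),
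$$p'-p=\alpha q+\gamma(p-q)_++\gamma_+^2p'.$$
The last two terms here have norms at most $\kappa$ and $8\eta$.

*Part 2.* Put $t_0=\mathrm{TV}(Q,P)$. If $t_0=0$, use Part 1. Otherwise let $v=(1-q/p)_+$ on $\{p>0\}$ and $v=0$ elsewhere. Then $(1-v)p=p\wedge q$ and $\int vp=t_0$.

Put $t_1=\int vp'$ and $\theta=1\wedge(t_0/t_1)$, and define
$$q'=(1-\theta v)p'+\frac{\theta t_1}{t_0}(q-p)_+ .$$
This is a probability density with $\mathrm{TV}(Q',P')\le\theta t_1\le t_0$. Furthermore,
$$q'-q=(1-v)(p'-p)+(1-\theta)vp'-\Big(1-\frac{\theta t_1}{t_0}\Big)(q-p)_+ .$$
By (3), the first term differs from $\alpha q$ by at most $8\eta$ in $L^1$. The norms of the other two terms sum to $|t_1-t_0|$. By (3) and Cauchy–Schwarz,
$$|t_1-t_0|\le\Big|\int v\gamma p\Big|+8\eta\le\sqrt{8\eta t_0}+8\eta.\qquad\square$$

For kernels on standard Borel spaces, the densities can be chosen jointly measurable. Both constructions are explicit in these densities, so applying them at every $(h,s,a)$ produces a model.

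### A.2 From Transitions to Trajectories

**Lemma A.2.** Suppose that two models satisfy $q'_h-q_h=\alpha_hq_h+r_h$ at every $(h,s,a)$, where $\int\alpha_h^2q_h\le x_h(s,a)$ and $\int|r_h|\le y_h(s,a)$. Put $X=\sum_hx_h(s_h,a_h)$ and $Y=\sum_hy_h(s_h,a_h)$. Then
$$\mathrm{TV}(\mathbb P_Q,\mathbb P_{Q'})\le9\,\mathbb E_Q\big[1\wedge\sqrt X\big]+5\,\mathbb E_Q[1\wedge Y].$$

*Proof.* Work under $\mathbb P_Q$. Let $z_h=(q_h'/q_h)(s_{h+1})$ and $Z_h=\prod_{i<h}z_i$. The TV distance equals $\mathbb E(1-Z_{H+1})_+$.

Write $z_h-1=\xi_h+\xi'_h$, where $\xi_h=\alpha_h(s_{h+1})-\int\alpha_hq_h$. Since $\int\alpha_hq_h=-\int r_h$,
$$\mathbb E[\xi_h|\mathcal F_h]=0,\qquad\mathbb E[\xi_h^2|\mathcal F_h]\le x_h,\qquad\mathbb E\big[|\xi_h'|\,\big|\,\mathcal F_h\big]\le2y_h .$$

Let $G_h=Z_h\mathbf 1\{\max_{i\le h}Z_i\le2\}$. The sum $\sum_hG_h(z_h-1)$ telescopes. It equals $Z_{H+1}-1$ if $Z_1,\dots,Z_H\le2$, and it exceeds $1$ otherwise. With $N=\sum_hG_h\xi_h$, it follows that
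$$(1-Z_{H+1})_+\le\big(1\wedge|N|\big)+\Big(1\wedge2\sum_h|\xi_h'|\Big).$$

Let $X_h,Y_h$ be the partial sums of $X,Y$, which are $\mathcal F_h$-measurable. On $\{X\le t^2\}$, the variable $N$ equals the martingale sum $\sum_hG_h\xi_h\mathbf 1\{X_h\le t^2\}$. Chebyshev's inequality gives
$$\mathbb P(|N|>t)\le\mathbb P(X>t^2)+4t^{-2}\,\mathbb E[X\wedge t^2].$$
Integrate over $t\in(0,1)$ and use $\int_0^1t^{-2}(x\wedge t^2)\,dt\le2(1\wedge\sqrt x)$. This yields $\mathbb E[1\wedge|N|]\le9\,\mathbb E[1\wedge\sqrt X]$. Finally,
$$\mathbb E\Big[1\wedge2\sum_h|\xi'_h|\Big]\le\mathbb P(Y>1)+4\,\mathbb E\sum_hy_h\mathbf 1\{Y_h\le1\}\le5\,\mathbb E[1\wedge Y].\qquad\square$$

**Lemma A.3.** For any two models, $\mathbb E_P[1\wedge\Lambda]\le72\,\mathbb E_{P'}[1\wedge\Lambda]$.

*Proof.* Put $I_h=\mathbf 1\{\Lambda_{h-1}<1\}$ and $U=\sum_hI_h\eta_h$. Since $\eta_h\le1$, we have $1\wedge\Lambda\le U\le2(1\wedge\Lambda)$.

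Let $\mathbb P^\circ$ use $P_h$ when $I_h=1$ and $P'_h$ otherwise. The indicators are nonincreasing, so $\mathbb E^\circ U=\mathbb E_PU$. Write $x^2=\mathbb E^\circ U$ and $y^2=\mathbb E_{P'}U$, with $x,y\ge0$.

Let $f_h,f'_h$ be the densities of the history under $\mathbb P^\circ,\mathbb P_{P'}$, with $h=H+1$ denoting the full trajectory. Then
$$\int\sqrt{f_{h+1}f'_{h+1}}=\int(1-I_h\eta_h)\sqrt{f_hf'_h}.$$
Telescoping and Cauchy–Schwarz give
$$\eta(\mathbb P^\circ,\mathbb P_{P'})=\sum_h\int I_h\eta_h\sqrt{f_hf_h'}\le xy .$$
By the triangle inequality in $L^2$ and the bound $U\le2$,
$$(x-y)^2\le\int U\big(\sqrt{f_{H+1}}-\sqrt{f'_{H+1}}\big)^2\le4xy.$$
Hence $x\le6y$, which proves the lemma. $\square$

### A.3 Proof of Theorem 3.3

By Lemma A.3, the mean of $1\wedge\Lambda$ is at most $72\varepsilon$ under both models. By symmetry and (1), it suffices to prove the following claim:

> If $\mathbb E_P[1\wedge\Lambda]\le\varepsilon$, then for every $Q\in\Phi(P)$ there is $Q'\in\Phi(P')$ with $\mathrm{TV}(\mathbb P_Q,\mathbb P_{Q'})\lesssim\omega(\varepsilon)$.

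Write $\omega=\omega(\varepsilon)$, which is positive by (1).

**Step 1: Construction.** Apply Lemma A.1(1) at every $(h,s,a)$. No local divergence increases, and $Q'_H=P'_H$, so $Q'\in\Phi(P')$. Since $\kappa_H=0$, Lemma A.2 gives
$$\mathrm{TV}(\mathbb P_Q,\mathbb P_{Q'})\lesssim\mathbb E_Q\big[1\wedge\sqrt\Lambda\big]+\mathbb E_Q\Big[1\wedge\sum_{h<H}\kappa_h\Big].\tag{4}$$

The laws of $o_h=(s_h,a_h)$, $h\le H$, under $P$ and $Q$ form an admissible pair. Indeed, appending the next action is the same Markov kernel under both. By Definition 3.2,
$$\mathbb P_Q(\Lambda>1)\le\mathbb E_Q\big[1\wedge\sqrt\Lambda\big]\le\omega.\tag{5}$$
It remains to bound the last term of (4).

**Step 2: The likelihood ratio.** Let $L_h=\prod_{i<h}(q_i/p_i)(s_{i+1})\in[0,\infty]$ and $L=L_H$. For every nonnegative $\mathcal F_h$-measurable $F$,
$$\mathbb E_Q[F\mathbf 1\{L_h<\infty\}]=\mathbb E_P[FL_h].$$
The process $L_h$ is a supermartingale under $P$, and $1/L_h$ is a supermartingale under $Q$. Put
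$$M=2\omega/\varepsilon,\qquad \Delta=1\wedge(L/M),\qquad g=\mathbb E_Q[\Delta].$$

We claim that $g\le2\omega$. First, $\mathbb E_P[\Delta^2]\le\mathbb E_P[L\Delta]/M\le g/M$. If $g>2\omega=M\varepsilon$, then $(M\varepsilon/g)\Delta$ takes values in $[0,1]$ and has mean square at most $\varepsilon$ under $P$. Its mean under $Q$ is $2\omega$, which contradicts the definition of $\omega$.

The process $L_h/(L_h+M)$ is a convex nonincreasing function of $1/L_h$, so it is a submartingale under $Q$. Doob's inequality gives
$$\mathbb P_Q\Big(\max_{h\le H}L_h>M\Big)\le2\,\mathbb E_Q\frac{L}{L+M}\le2g.\tag{6}$$

**Step 3: A potential that sums the local errors.** Let $\varphi(x)=Mx/(x+M)$, and define
$$\Psi(x,y)=\varphi(x)+\varphi'(x)(y-x)-\varphi(y)=\frac{M^2(y-x)^2}{(x+M)^2(y+M)}\ge0 .$$
Since $\varphi'\ge0$ and $L_h$ is a supermartingale under $P$,
$$\sum_{h<H}\mathbb E_P\Psi(L_h,L_{h+1})\le\varphi(1)-\mathbb E_P\varphi(L)\le1-\mathbb E_Q\frac M{L+M}\le g.\tag{7}$$

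For $0\le x\le M$, $y\ge0$ and $|\gamma|\le1$, we claim that
$$|\gamma|\,|y-x|\le M\gamma^2+12\,\Psi(x,y).\tag{8}$$
Put $t=|y-x|$, so that $\Psi(x,y)\ge t^2/(4(2M+t))$. If $t\le M$, then $|\gamma|t\le M\gamma^2+t^2/(4M)\le M\gamma^2+3\Psi$. If $t>M$, then $t\le12\Psi$. This proves (8).

Let $I_h=\mathbf 1\{L_h\le M,\ \Lambda_h\le1\}$, which is $\mathcal F_h$-measurable. By the definition of $\kappa_h$, followed by (8), Lemma A.1 and (7),
$$\begin{aligned}\sum_{h<H}\mathbb E_Q[I_h\kappa_h]&=\sum_{h<H}\mathbb E_P\big[I_h\,|\gamma_h(s_{h+1})|\,|L_{h+1}-L_h|\big]\\&\le8M\,\mathbb E_P\sum_{h<H}I_h\eta_h+12g\ \le\ 8M\varepsilon+12g.\end{aligned}$$
All the $I_h$ equal $1$ outside the events in (5) and (6). Therefore
$$\mathbb E_Q\Big[1\wedge\sum_{h<H}\kappa_h\Big]\le\omega+2g+8M\varepsilon+12g\le45\,\omega .$$
Together with (4) and (5), this proves the claim. The bound on robust values follows because $R\in[0,B]$. $\square$

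## Appendix B. Proof of the Main Result (Theorem 3.4)

Work on the event of Lemma 3.1. Since $P^\star\in\widehat{\mathcal P}$, the definition of $\widehat\pi$ gives
$$V^{\widehat\pi}_{P^\star,\Phi}\ge\inf_{P\in\widehat{\mathcal P}}V^{\widehat\pi}_{P,\Phi}\ge\inf_{P\in\widehat{\mathcal P}}V^{\pi^\star}_{P,\Phi}.$$
It is thus enough to bound $V^{\pi^\star}_{P^\star,\Phi}-V^{\pi^\star}_{P,\Phi}$ for each $P\in\widehat{\mathcal P}$. Fix such a $P$, and take $P'=P^\star$ and $\pi=\pi^\star$.

**Part (i).** For every $C\ge1$,
$$\mathbb E_{P^\star}[1\wedge\Lambda]\le\mathbb P_{P^\star}\Big(\max_hw_h^{P^\star}>C\Big)+C\sum_h\mathbb E_{\mu_h}[\eta_h].$$
The left side is therefore at most $4\varepsilon_n$. Apply Theorem 3.3 and (1).

**Part (ii).** Fix $Q\in\Phi(P)$. In the TV case, apply Lemma A.1(2). In the other case, we may assume that all local $\chi^2$ divergences are at most $\bar\rho$. We then apply Lemma A.1(1), where Cauchy–Schwarz gives $\kappa\le\sqrt{8\bar\rho\eta}$.

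In both cases we obtain $Q'\in\Phi(P^\star)$ such that, at every $(h,s,a)$,
$$q'-q=\alpha q+r,\qquad\int\alpha^2q\le8\eta,\qquad\int|r|\lesssim\eta+\sqrt{\bar\rho\eta}.$$

The data cover $Q'$, so we reverse this decomposition. Write $q-q'=\alpha'q'+r'$ with
$$\alpha'=-\alpha\,\frac{q\wedge q'}{q'},\qquad r'=-\alpha(q-q')_+-r .$$
Then $\int\alpha'^2q'\le8\eta$. Since $|\alpha|\le1$, we also have $|r'|\le\alpha^2q+2|r|$.

Apply Lemma A.2 with the two models exchanged, and use $1\wedge\Lambda\le\sqrt\Lambda$. This gives
$$\mathrm{TV}(\mathbb P_Q,\mathbb P_{Q'})\lesssim\mathbb E_{Q'}\Big[\sqrt\Lambda+\sqrt{\bar\rho}\sum_h\sqrt{\eta_h}\Big].\tag{9}$$

We bound the expectation in (9) in two ways. Since $\sum_h\sqrt{\eta_h}\le\sqrt{H\Lambda}$, it is at most
$$\big(1+\sqrt{\bar\rho H}\big)\sqrt{\mathbb E_{Q'}\Lambda}\le\big(1+\sqrt{\bar\rho H}\big)\sqrt{4C_\infty\beta/n}.$$
Since $\sqrt\Lambda\le\sum_h\sqrt{\eta_h}$, Cauchy–Schwarz also bounds it by
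$$\big(1+\sqrt{\bar\rho}\big)\sum_h\sqrt{C_2\,\mathbb E_{\mu_h}[\eta_h]}\le\big(1+\sqrt{\bar\rho}\big)\sqrt{4HC_2\beta/n}.$$

Finally,
$$V^{\pi^\star}_{P^\star,\Phi}-\mathbb E_Q[R]\le\mathbb E_{Q'}[R]-\mathbb E_Q[R]\le B\,\mathrm{TV}(\mathbb P_Q,\mathbb P_{Q'}).$$
Taking the supremum over $Q$ completes the proof. $\square$

## Appendix C. Proofs for the Examples

### C.1 Proof of Proposition 2.2

Write $P=P_1^\star(\cdot|s_1,a)$. Some cell $E$ has $\mu_2(E\times\mathcal A)\le1/m$. Put $\theta=1\wedge(\rho/\log m)$, and replace this one transition by $(1-\theta)P+\theta P(\cdot|E)$.

By convexity, its KL divergence from $P$ is at most $\theta\log m\le\rho$. Its TV distance from $P$ is at most $\theta\le\rho$. Under the perturbed model, $\pi^\star$ reaches $E$ with probability at least $\theta\pi_1^\star(a|s_1)$. By Cauchy–Schwarz, the square of this probability is at most $C_2/m$.

A nonatomic law admits such a partition for every $m$, which gives the last claim. $\square$

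### C.2 Proof of Proposition 4.1

Put $k=H-1$, so $k\asymp H$. By (1), the lower bound $\sqrt\varepsilon$ always holds. For the other lower bounds, we use a two-state process that starts alive and may move to an absorbing dead state at each of the $k$ transitions.

**TV.** Stepwise coupling gives $\mathrm{TV}(\mathbf P,\mathbf Q)\le k\rho$, so $\mathbb E_{\mathbf Q}\Delta\le\sqrt\varepsilon+k\rho$.

For the lower bound, let the death probability be $0$ under $\mathbf P$ and $1\wedge\rho$ under $\mathbf Q$. The indicator of death has $\mathbf Q$-mean at least $(1\wedge k\rho)/2$.

**$\chi^2$.** Iterated conditioning gives $\mathbb E_{\mathbf P}[(d\mathbf Q/d\mathbf P)^2]\le(1+\rho)^k$. The upper bound follows by Cauchy–Schwarz.

For equality, let the survival probability per step be $1/(1+\rho)$ under $\mathbf P$ and $1$ under $\mathbf Q$. The local divergence is then $\rho$. Take $\Delta=1\wedge\sqrt{(1+\rho)^k\varepsilon}$ on survival and $\Delta=0$ otherwise.

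**KL.** The chain rule gives $\mathrm{KL}(\mathbf Q\|\mathbf P)\le k\rho$. For $t>0$ and $x\in[0,1]$, we have $e^{tx}\le1+tx+te^tx^2$. The Donsker–Varadhan inequality therefore gives
$$t\,\mathbb E_{\mathbf Q}\Delta\le k\rho+\log\mathbb E_{\mathbf P}e^{t\Delta}\le k\rho+t\sqrt\varepsilon+te^t\varepsilon .$$
Taking $t=\frac12\log(1/\varepsilon)$ yields $\mathbb E_{\mathbf Q}\Delta\le2\sqrt\varepsilon+2k\rho/\log(1/\varepsilon)$.

For the lower bound, put $u=1\wedge(k\rho/\log(1/\varepsilon))$. By (1), we may assume $u>\varepsilon$. Let the death probability be $\varepsilon/k$ under $\mathbf P$ and $u/k$ under $\mathbf Q$. The local divergence is at most $(u/k)\log(u/\varepsilon)\le\rho$. Death has probability at most $\varepsilon$ under $\mathbf P$ and at least $u/2$ under $\mathbf Q$. $\square$

### C.3 Proof of Corollary 4.2

We have $B=H$ and $\beta\le H\iota$. The TV and $\chi^2$ claims follow directly from Theorem 3.4(ii).

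For KL, let $Q_\lambda$ be the law proportional to $e^{-V_{h+1}/\lambda}P_h(\cdot|s,a)$. The derivative of (2) is $\mathrm{KL}(Q_\lambda\|P_h(\cdot|s,a))-\rho$. Hence $Q_{\lambda^\star}$ is feasible, and the mean of $V_{h+1}$ under it equals (2) at $\lambda^\star$. By the Donsker–Varadhan inequality, no feasible law gives a smaller mean. Where $V_{h+1}$ is almost surely constant, the nominal kernel is a minimizer.

For rectangular sets in the additive setting, backward induction shows that these local minimizers form a worst-case model (Iyengar, 2005). Their densities with respect to the nominal kernels are at most $e^{(H-1)/\underline\lambda}$. Theorem 3.4(ii) therefore applies with $1+\bar\rho=e^{(H-1)/\underline\lambda}$. $\square$

## Appendix D. Proofs of the Lower Bounds

We use the following form of Assouad's argument.

**Lemma D.1.** Let models be indexed by $\sigma\in\{\pm1\}^I$. Suppose that flipping one coordinate changes the law of the data by at most $1/4$ in TV. Suppose also that losses $W_i(\sigma,\widehat\pi)\in[0,1]$ satisfy $W_i(\sigma,\widehat\pi)+W_i(\sigma',\widehat\pi)\ge1$ whenever $\sigma,\sigma'$ differ only at $i$. Then, for some $\sigma$, the average $W$ of the $W_i$ is at least $1/6$ with probability at least $1/4$.

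*Proof.* Integrate the inequality against the minimum of the two data laws. This gives $\mathbb E_\sigma W_i+\mathbb E_{\sigma'}W_i\ge3/4$. Averaging over $\sigma$ and $i$ shows that $\mathbb E_\sigma W\ge3/8$ for some $\sigma$. Since $W\le1$, the probability that $W\ge1/6$ is at least $(3/8-1/6)/(5/6)=1/4$. $\square$

### D.1 Proof of Theorem 5.1

Put $\varepsilon=Cm/n$. Choose an admissible pair and a function $\Delta$ with $\mathbb E_{\mathbf P}\Delta^2\le\varepsilon$ and $\mathbb E_{\mathbf Q}\Delta\ge\omega(\varepsilon)/2$.

**Construction.** The state at step $h\le H$ is $(i,o_{1:h})$. Initially, $i$ is uniform on $\{1,\dots,m\}$ and independent of $o_1$. For $h<H$, the transition appends $o_{h+1}\sim\mathbf P(\cdot|o_{1:h})$, regardless of the action.

The actions are $\{-1,0,1\}$. The terminal state lies in $\{0,1\}$, and $R=Bs_{H+1}$. For $\sigma\in\{\pm1\}^m$, set
$$P^\sigma_H(1|i,o,a)=\begin{cases}1/2,&a=\sigma_i,\\ 1/2-\Delta(o)/10,&a=-\sigma_i,\\0,&a=0.\end{cases}$$

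The behavior policy plays $0$ before step $H$. At step $H$, it plays each of $\pm1$ with probability $1/C$. The policy that plays $0$ and then $\sigma_i$ has value $B/2$ under every perturbation, so it is optimal. Its nominal coverage coefficient is $C$.

**Loss.** The adversary may append $o_{h+1}\sim\mathbf Q(\cdot|o_{1:h})$ instead. Define
$$W_i=\frac{\mathbb E_{\mathbf Q}\big[\Delta(o)\,(1-\widehat\pi_H(\sigma_i|i,o))\big]}{\mathbb E_{\mathbf Q}\Delta}.$$
These losses satisfy the inequality in Lemma D.1, and $\mathrm{SubOpt}(\widehat\pi)\ge B\,\omega(\varepsilon)W/20$.

**Information.** We use $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$. The divergence between the two Bernoulli laws for actions $\pm1$ is then at most $\Delta^2/24$ in either direction. The KL divergence between neighboring data laws is therefore at most
$$n\cdot\frac1m\cdot\frac2C\cdot\frac\varepsilon{24}=\frac1{12}.$$
By Pinsker's inequality, their TV distance is below $1/4$. Lemma D.1 completes the proof. $\square$

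### D.2 Proof of Theorem 5.2(a) and (b)

**Construction.** Fix $1\le j<H$. Put $p=1/(4nj)$, and let $q$ be the largest number in $[p,1]$ with $\mathrm{kl}(q\|p)\le\rho$. Since $\mathrm{kl}(x\|p)\le x\log(1/p)$ for $x\ge p$, we have $q\ge1\wedge(\rho/\log(1/p))$. Define
$$G=\sum_{h=2}^H\big(1-(1-q)^{(h-1)\wedge j}\big)\ \ge\ \frac{H-j}2\,(1\wedge jq).$$

The states are *good*, *safe* and *bad*. Their rewards are $1$, $1-G/(2(H-1))$ and $0$, respectively. The initial state is good, and at step $1$ the three actions lead to the three states. In model $P^0$, the state never changes afterward.

Model $P^1$ differs in one respect. At steps $h\le j$, each good-to-good transition is diverted to the bad state with probability $p$.

The behavior policy is uniform. Under any model in the product class generated by $P^0$ and $P^1$, every state-action pair has probability at least $1/12$ at steps $h\ge2$. Hence $C_\infty\le12$.

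**Loss.** A KL adversary cannot change a deterministic transition. In $P^1$, its best choice is to raise each diversion probability to $q$. The robust values of the three initial actions are therefore as follows.

| Model | to good | to safe | to bad |
|---|---|---|---|
| $P^0$ | $H$ | $H-G/2$ | $1$ |
| $P^1$ | $H-G$ | $H-G/2$ | $1$ |

Note that $G\le H-1$. If the output chooses the first action with probability at most $1/2$, it loses at least $G/4$ under $P^0$. Otherwise it loses at least $G/4$ under $P^1$.

The two data laws are within TV distance $njp/3=1/12$. Under one of the two models, the loss is thus at least $G/4$ with probability at least $11/24$.

**Part (a).** Take $j=\lfloor H/2\rfloor$. Then $H-j\ge H/2$, $j\ge H/3$ and $4nj\le2nH$, which gives the stated bound.

**Part (b).** Take $j=1$. Since $\mathrm{kl}(1/2\|p)\ge\frac12\log n\ge\rho$, we have $q\le1/2$.

There is only one nondeterministic transition, and its next-step values are $0$ and $H-1$. By the derivative formula in Appendix C.3, the concave function (2) is maximized there at
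$$\lambda^\star=\frac{H-1}{\log\frac{q(1-p)}{p(1-q)}}\ge\frac{H-1}{\log(4n)}=\underline\lambda .$$
So the problem is $\underline\lambda$-regular. The loss is $G/4=(H-1)q/4\ge\rho\underline\lambda/4$. Substituting $e^{(H-1)/(2\underline\lambda)}=2\sqrt n$ gives the claim. $\square$

### D.3 Proof of Theorem 5.2(c)

**Construction.** Put $p=Cm/(8n)$, so that $kp\le1/8$. A state consists of a context $i$ and a status, alive or dead. The context is uniform on $\{1,\dots,m\}$ and never changes. The process starts alive, and death is absorbing.

The actions are $\{-1,0,1\}$, and models are indexed by $\sigma\in\{\pm1\}^{k\times m}$. At step $h\le k$, action $-\sigma_{h,i}$ causes death with probability $p$, and the other actions never do. The return is $B$ if the process is alive at step $H$ and action $0$ was not used at steps $h\le k$. Otherwise the return is $0$.

The behavior policy plays each of $\pm1$ with probability $1/C$ at every step. The optimal policy plays $\sigma_{h,i}$ at steps $h\le k$ and $1$ at step $H$, and it has value $B$. Its transitions are deterministic, so a $\chi^2$ adversary cannot change them. The behavior policy survives with probability at least $1/2$, which gives $C_\infty\le2C$.

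**Loss.** The adversary may raise $p$ to $q=p+\sqrt{\rho p(1-p)}$, which lies in $[\sqrt{\rho p/2},1]$. Put $W_{h,i}=1-\widehat\pi_h(\sigma_{h,i}|i,\text{alive})$, and let $W$ be the average of these losses. By concavity of $x\mapsto1-e^{-qkx}$,
$$\mathrm{SubOpt}(\widehat\pi)\ge\frac Bm\sum_i\Big(1-e^{-q\sum_hW_{h,i}}\Big)\ge BW(1-e^{-qk})\ge\frac{BW}2\,(1\wedge kq).$$

**Information.** By coupling, flipping one coordinate changes the data law by at most $n\cdot\frac1m\cdot\frac2C\cdot p=\frac14$ in TV. Lemma D.1 and the bound $kq\ge\frac k4\sqrt{\rho Cm/n}$ complete the proof. $\square$

## Appendix E. Analysis of the Likelihood Confidence Region (Lemma 3.1)

For each $h\in T$, there is a finite set $\mathcal U_h$ of nonnegative functions such that every density in $\mathcal P_h$ is dominated by some $u\in\mathcal U_h$, and
$$\sup_{s,a}\int u(\cdot|s,a)\le1+\zeta_h\quad(u\in\mathcal U_h),\qquad|\mathcal U_h|\,e^{n\zeta_h}\le N_h .$$
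For a finite class, take the class itself and $\zeta_h=0$. Otherwise take the upper brackets and $\zeta_h=1/n$.

Define
$$S_h(u)=\sum_{\tau=1}^n\log\frac{u}{p_h^\star}(s^\tau_{h+1}|s_h^\tau,a_h^\tau),\qquad E_h(u)=\mathbb E_{\mu_h}\int\big(\sqrt u-\sqrt{p_h^\star}\big)^2 .$$
Independence across trajectories gives $\mathbb Ee^{S_h(u)}\le e^{n\zeta_h}$. Since $\mathbb E_{\mu_h}\int\sqrt{up_h^\star}\le1+\zeta_h/2-E_h(u)/2$, it also gives $\mathbb Ee^{(S_h(u)+nE_h(u))/2}\le e^{n\zeta_h}$. Thus both choices
$$X_h=\max_{u\in\mathcal U_h}S_h(u)\qquad\text{and}\qquad X_h=\max_{u\in\mathcal U_h}\tfrac12\big(S_h(u)+nE_h(u)\big)$$
satisfy $\mathbb Ee^{X_h}\le N_h$.

Hölder's inequality, which needs no independence across steps, gives
$$\mathbb E\exp\Big(\frac1{|T|}\sum_{h\in T}X_h\Big)\le e^{d/|T|}.$$
By Markov's inequality and a union bound, $\sum_hX_h\le\beta$ holds for both choices with probability at least $1-\delta$.

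The first choice gives $\sup_{\mathcal M}\ell-\ell(P^\star)\le\beta$, so $P^\star\in\widehat{\mathcal P}$.

For $P\in\widehat{\mathcal P}$, choose $u_h\in\mathcal U_h$ with $u_h\ge p_h$. Then $\sum_hS_h(u_h)\ge\ell(P)-\ell(P^\star)\ge-\beta$. The second choice now gives $\sum_hE_h(u_h)\le3\beta/n$.

Finally, $\int(\sqrt{u_h}-\sqrt{p_h})^2\le\int(u_h-p_h)\le\zeta_h$. It follows that
$$\sum_h\mathbb E_{\mu_h}[\eta_h]\le\sum_{h\in T}\big(E_h(u_h)+\zeta_h\big)\le\frac{3\beta+d}{n}\le\frac{4\beta}n.\qquad\square$$
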